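# Size versus Conservativeness of Polyhedral Admissible Sets under Joint Gaussian Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The chance-constrained controller state and reference governor replaces a joint Gaussian chance constraint with $m$ rows on $n$ outputs by $m$ linear inequalities. We study how much can be gained from $m^q$ arbitrary linear inequalities, tailored to the data but without auxiliary variables. Conservativeness is measured by a worst-case noise inflation factor. For a fixed confidence level $\beta\in(1/2,1)$, fixed $q>1$, and $n,m\to\infty$ with $\ln m=o(n)$, we determine the least possible factor with its exact leading constant. For arbitrary growth of $n,m$ and non-integer $q$, our asymptotic bounds differ by less than $0.2\%$ at $\beta=0.98$. For $\beta\ge0.9$ and $1\le q\le\sqrt n/42$, the least factor equals $1+\sqrt{\min\{n,\ln m\}/\ln(q/(1-\beta))}$ up to absolute constants. In this range it therefore depends on the number of inequalities only through a double logarithm.

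## 1. Introduction

A reference governor keeps a stabilized loop within its constraints by testing candidate references against a precomputed admissible set (Garone et al., 2017). When this set is a polyhedron, the test is a matrix-vector product, and its cost is set by the number of inequalities.

Kalabić et al. (2019) developed such a governor for Gaussian disturbances and chance constraints. Li, Girard and Kolmanovsky (2020) extended it to a controller state and reference governor (CSRG). Because a joint chance constraint does not define a polyhedron in general, they consider two polyhedral inner approximations, risk allocation and the confidence ellipsoid. Their Proposition 5 selects the better one from the number of outputs, the number of rows and the confidence level. It leaves open how much better some other system of linear inequalities could be.

The closest earlier results concern special cases. Lubin et al. (2015) study approximations of one two-sided Gaussian constraint by two and by three inequalities. The asymptotics of Zhang (2017) for maxima of low-rank Gaussian vectors identify the best common tightening of the given rows, but do not address additional inequalities. Other safe approximations use nonlinear constraints or auxiliary variables (Nemirovski and Shapiro, 2006; Blackmore and Ono, 2009; Li, Kolmanovsky and Girard, 2019), and lie outside the class studied here. We know of no earlier matching bounds for general polyhedra.

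Let $\Lambda(n,m,N)$ be the least worst-case noise inflation factor achievable with $N$ linear inequalities, as defined in Section 2. Our contributions are the following.

1. For fixed $\beta\in(1/2,1)$ and $q>1$, and $n,m\to\infty$ with $\ln m=o(n)$, we prove
$$
\Lambda(n,m,m^q)\sim\sqrt{2\ln m}\;\max_{r\ge\lfloor q\rfloor}\frac{\sqrt{\theta_r}}{\Phi^{-1}(\beta^{1/r})}. \tag{1}
$$
Here $r$ is an integer, $\Phi$ is the standard normal distribution function, and
$$
\theta_r=\min\Big\{1-\frac{q-1}{r},\;1-\frac{q-\nu}{r+1}\Big\},\qquad \nu=\frac{\ln n}{\ln m}. \tag{2}
$$
2. For non-integer $q$, we give nearly matching asymptotic bounds with no condition on the relative growth of $n$ and $m$. When $\ln m/n\to\infty$, they show that the confidence ellipsoid is asymptotically optimal for $q<2$, but not for $q>2$.
3. For $\beta\ge0.9$ and $1\le q\le\sqrt n/42$, we determine $\Lambda$ up to absolute constants. This covers superpolynomial budgets.
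4. We transfer the lower bounds to the admissible set of a CSRG. Under standard boundedness and steady-state assumptions, we also transfer the upper bounds, counting inequalities per prediction step.

Section 2 formulates the problem. Section 3 constructs the approximation, and Section 4 proves the lower bounds and treats larger budgets. Section 5 returns to the governor, and Section 6 concludes.

## 2. Problem Statement

Consider a plant and a dynamic controller with combined state $\bar x=(x_p,x_u)$ and reference $v$,
$$
\begin{aligned}
\bar x(t+1)&=\bar A\bar x(t)+\bar B_vv(t)+\bar B_ww(t),\\
y(t)&=\bar C\bar x(t)+\bar D_vv(t)+\bar D_ww(t).
\end{aligned} \tag{3}
$$

*Assumption 1:* $\bar A$ is Schur.

*Assumption 2:* The disturbances $w(t)$ are independent with law $\mathcal N(0,W)$.

The output $y(t)\in\mathbb R^n$ should lie in $\mathcal Y=\{y:G_i^\top y\le g_i,\ i\in[m]\}$ with probability at least $\beta\in(1/2,1)$, where $[m]=\{1,\dots,m\}$. For a constant reference, $y(t)$ is Gaussian. Its mean $\bar y(t)$ is linear in $(\bar x(0),v)$, and its covariance $\Sigma_y(t)$ does not depend on these variables. Each prediction step thus leads to the case $\lambda=1$ of
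$$
\mathcal S(\lambda)=\big\{\bar y:\ \mathbb P\{\bar y+\lambda\Sigma^{1/2}Z\in\mathcal Y\}\ge\beta\big\},\qquad Z\sim\mathcal N(0,I).
$$
These sets shrink as $\lambda>0$ grows. As in robust optimization (Ben-Tal et al., 2009), we measure the conservativeness of an approximation $\mathcal A$ by the factor $\lambda$ in
$$
\mathcal S(\lambda)\subset\mathcal A\subset\mathcal S(1). \tag{4}
$$
Define $\Lambda(n,m,N)$ as the infimum of those $\lambda\ge1$ such that, for all data $(G,g,\Sigma)$, some set $\mathcal A$ given by at most $N$ linear inequalities in $\bar y$ satisfies (4).

Rows with $G_i^\top\Sigma G_i=0$ are deterministic. Our constructions impose them as they stand and otherwise ignore them. For the other rows, introduce unit normals and slacks,
$$
a_i=\frac{\Sigma^{1/2}G_i}{\|\Sigma^{1/2}G_i\|},\qquad s_i(\bar y)=\frac{g_i-G_i^\top\bar y}{\|\Sigma^{1/2}G_i\|}.
$$
The condition defining $\mathcal S(\lambda)$ becomes $\mathbb P\{\lambda a_i^\top Z\le s_i\text{ for all }i\}\ge\beta$.

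Our bounds involve
$$
z_r=\Phi^{-1}(\beta^{1/r}),\qquad \bar z_r=\Phi^{-1}\Big(1-\frac{1-\beta}{r}\Big)\ge z_r,\qquad \omega(n,k)=\sqrt{n(1-k^{-2/n})}.
$$
For $q>1$, put $r_0=\lfloor q\rfloor$, $\omega_\theta=\omega(n,m^\theta)$ and
$$
\Lambda^+=\max_{r\ge r_0}\frac{\omega_{\theta_r}}{z_r},\qquad \Lambda^-=\max_{r\ge r_0}\frac{\omega_{\theta_r}}{\bar z_r}.
$$
For $r\ge r_0$ we have $\vartheta\le\theta_r<1$, where $\vartheta=1-q/(r_0+1)>0$. The function $\theta\mapsto\omega_\theta^2$ is increasing and concave and vanishes at zero, so
$$
\omega_{\theta'}\le\sqrt{\theta'/\theta}\;\omega_\theta\qquad(\theta'\ge\theta>0). \tag{5}
$$
Fix an integer $R>r_0$, depending only on $\beta$ and $q$, with $z_R\ge\bar z_{r_0}/\sqrt\vartheta$. By (5), both maxima are attained at some $r\le R$, and
$$
\omega_1/z_R\le\Lambda^-\le\Lambda^+. \tag{6}
$$
All limits are taken as $\min\{n,m\}\to\infty$ with $\beta$ and $q$ fixed. Since $\omega_1^2$ has the order of $\min\{n,\ln m\}$, both $\Lambda^\pm$ tend to infinity.

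## 3. Polyhedral Inner Approximation

### 3.1 Inequalities from small sets of rows

We use four standard facts. For (F2) see Ehrhard (1983), and for the others see Ledoux and Talagrand (1991).

- **(F1) Slepian.** If centered Gaussian vectors $X,X'$ have equal variances and $\mathbb EX_iX_j\le\mathbb EX_i'X_j'$ for all $i,j$, then $\mathbb P\{\max X_i\le x\}\le\mathbb P\{\max X_i'\le x\}$.
- **(F2) Ehrhard.** The map $s\mapsto\Phi^{-1}(\mathbb P\{a_i^\top Z\le s_i\text{ for all }i\})$ is concave.
- **(F3) Concentration.** If $f$ is $L$-Lipschitz, then $\mathbb P\{f(Z)-\mathbb Ef(Z)\ge x\}\le e^{-x^2/(2L^2)}$ for $x\ge0$.
- **(F4) Sudakov.** If $t_1,\dots,t_r$ are pairwise at least $\alpha$ apart, then $\mathbb E\max t_i^\top Z\ge c\alpha\sqrt{\ln r}$, with $c>0$ absolute.

**Lemma 1 (Zhang, 2017):** Fix $\delta\in(0,1)$ and let $\min\{n,k\}\to\infty$.

(i) Uniformly over families of at most $k$ vectors $e_i$ in the unit ball of $\mathbb R^n$, $\mathbb P\{\max e_i^\top Z>(1+\delta)\omega(n,k)\}\to0$.

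(ii) For $k$ independent uniform unit vectors $e_i$, independent of $Z$, $\mathbb P\{\max e_i^\top Z\le(1-\delta)\omega(n,k)\}\to0$.

**Proof:** Theorems II.1 and II.3 of Zhang (2017) give these statements for unit vectors, with $\max|e_i^\top Z|/\|Z\|$ compared to $\sqrt{1-k^{-2/(n-1)}}$. This threshold is asymptotic to $\omega(n,k)/\sqrt n$, and $\|Z\|/\sqrt n\to1$ in probability. Shortening the vectors cannot increase a positive maximum. To remove the absolute values in (ii), let $p$ be the measure of the relevant spherical cap. Then $(1-2p)^k\to0$ forces $kp\to\infty$, so $(1-p)^k\to0$. ■

**Lemma 2:** Let $E\subset[m]$ and $\tau_i>0$ satisfy $\mathbb P\{\tau_ia_i^\top Z\le1,\ i\in E\}<\beta$. Then some linear inequality holds on $\mathcal S(\lambda)$ and fails at every $\bar y$ with $\tau_is_i(\bar y)\le\lambda$ for all $i\in E$.

**Proof:** The set $\{s\in\mathbb R^E:\mathbb P\{\lambda a_i^\top Z\le s_i,\ i\in E\}\ge\beta\}$ is nonempty, closed and upward closed. It is convex by (F2), and it omits the point $(\lambda/\tau_i)_{i\in E}$. A strictly separating inequality $\sum c_is_i\ge c_0$ must have $c_i\ge0$ for $i\in E$. It therefore also fails at all smaller points. ■

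**Lemma 3:** Let $|E|=r$ and $\tau\ge\rho>1/z_r$. If $\tau\|a_i-a_j\|\ge\sqrt2\rho$ for all distinct $i,j\in E$, then $\mathbb P\{\tau a_i^\top Z\le1,\ i\in E\}<\beta$.

**Proof:** The variances are $\tau^2$, and the covariances of distinct variables are at most $\sigma^2=\tau^2-\rho^2$. Apply (F1) with $X_i'=\sigma Y+\rho Y_i$, where $Y,Y_i$ are independent standard normals. The probability is then at most $\mathbb E\,\Phi(\psi((1-\sigma Y)/\rho))$, where $\psi(x)=\Phi^{-1}(\Phi(x)^r)$. By (F2), $\psi$ lies below its tangent at $1/\rho$. For some real $b$, the probability is thus at most
$$
\mathbb E\,\Phi\big(\psi(1/\rho)+bY\big)=\Phi\Big(\frac{\psi(1/\rho)}{\sqrt{1+b^2}}\Big)\le\max\Big\{\Phi(1/\rho)^r,\frac12\Big\}<\beta.\qquad■
$$

The next lemma shows that such sets $E$ are plentiful unless the vectors cluster. It combines Ramsey's theorem with the centroid computation behind Jung's theorem.

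**Lemma 4:** For $r\ge2$ and $\delta>0$ there is $c=c(r,\delta)>0$ with the following property. For every $\rho>0$ and every finitely supported distribution on a Euclidean space, at least one of these statements holds:

(i) some closed ball of radius $(1+\delta)\rho$, centered in the convex hull of the support, has mass at least $c$;

(ii) with probability at least $c$, $r$ independent samples are pairwise more than $\sqrt2\rho$ apart.

**Proof:** Choose $l\ge2$ with $l/(l-1)\le(1+\delta)^2$. By Ramsey's theorem there is $L=L(r,l)$ such that any $L$ points include either $r$ that are pairwise more than $\sqrt2\rho$ apart, or $l$ that are pairwise at most $\sqrt2\rho$ apart. In the second case, their mean squared distance from their centroid is
$$
l^{-2}\sum_{i<j}\|x_i-x_j\|^2\le\rho^2(l-1)/l .
$$
One of them is then within $\rho\sqrt{l/(l-1)}\le(1+\delta)\rho$ of the centroid of the other $l-1$.

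Draw $L$ independent samples. If (i) and (ii) both fail, a union bound gives $1\le c\binom Lr+cl\binom Ll$. This is false for small $c$. ■

### 3.2 Approximation algorithm

Given $\delta>0$, put $\rho_r=(1+\delta)/z_r$ and $\mathcal T=\{\delta,2\delta,\dots\}\cap(0,1/z_1]$. Call an $r$-element set $E$ *$\tau$-spread* if it satisfies the hypotheses of Lemma 3 with $\rho=\rho_r$.

*Algorithm 1:*

1. Impose $s_i(\bar y)\ge\lambda z_1$ for every $i$.
2. For $r=2,\dots,R$, place each $r$-element set of rows in a family $\mathcal H_r$, independently with probability $\min\{1,m^{q-r-\delta}\}$.
3. For each $\tau\in\mathcal T$ and each $\tau$-spread $E\in\mathcal H_r$, impose the inequality of Lemma 2 with $\tau_i=\tau$.

**Proposition 1:** Let $q>1$ be a non-integer, let $\gamma>0$, and put $\lambda=(1+\gamma)\Lambda^+$. There is $\delta>0$ such that, with probability $1-o(1)$ uniformly in the data, Algorithm 1 produces at most $m^q$ inequalities whose solution set $\mathcal A$ satisfies (4). In particular,
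$$
\Lambda(n,m,m^q)\le(1+o(1))\Lambda^+ .
$$

**Proof:** Take $\delta<q-r_0$ with $1/\delta$ an integer. Constants $C$ depend only on $\beta$ and $q$. Let $c$ be a constant for which Lemma 4 holds for all $2\le r\le R$.

Every imposed inequality holds on $\mathcal S(\lambda)$. Their expected number is at most $m+|\mathcal T|Rm^{q-\delta}=o(m^q)$. It remains to prove $\mathcal A\subset\mathcal S(1)$. Define
$$
J_\tau(\bar y)=\{i:\tau s_i(\bar y)\le\lambda\}.
$$
If $\bar y\in\mathcal A$, then $J_\tau(\bar y)$ contains no $\tau$-spread member of any $\mathcal H_r$.

*Step 1: Selecting rows.* For a nonempty set of rows $J$, let $\mu$ be the law of the least index maximizing $a_i^\top Z$ over $J$. Consider the classes
$$
\{i:m^{-\theta-\delta}<\mu_i\le m^{-\theta}\},\qquad\theta=0,\delta,\dots,1 .
$$
They carry mass at least $1-m^{-\delta}$. For large $m$, one class $I$ therefore has $\mu(I)\ge\delta/4$. Fix this choice of $(\theta,I)$ as a function of $J$, and note that $|I|\le m^{\theta+\delta}$.

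Let $r$ be the least integer in $[r_0,R-1]$ with $\theta<\theta_r+3\delta$, and let $r=R$ if there is none. If $r>r_0$, then $\theta\ge\theta_{r-1}+3\delta$. Whichever term attains the minimum in (2), this gives
$$
\theta r+q-r-\delta\ge\min\{\theta,\nu\}+2\delta. \tag{7}
$$

*Step 2: A property of the sampled families.* Put $c_1=c(\delta/4)^R/R!$. We claim that, with probability $1-o(1)$, the following holds for all $\tau\in\mathcal T$ and all nonempty sets $J=J_\tau(\bar y)$. If $r\ge2$ and $I$ contains at least $c_1m^{\theta r}$ $\tau$-spread $r$-element sets, then one of them lies in $\mathcal H_r$.

For $r=r_0$ this is immediate, because $\mathcal H_r$ is complete. For $r>r_0$, by (7), the failure probability for a given $I$ is at most
$$
\exp\big(-c_1m^{\min\{\theta,\nu\}+2\delta}\big).
$$
Fix $\tau$ and $\theta$. Since $m$ half-spaces in $\mathbb R^n$ have at most $(m+1)^n$ membership patterns, there are at most that many sets $J$, and hence sets $I$. The bound on $|I|$ also limits the number of sets $I$ to $(m+1)^{m^{\theta+\delta}}$. The logarithm of their number is thus at most $m^{\min\{\theta,\nu\}+\delta}\ln(m+1)$. A union bound, as for the $\varepsilon$-nets of Haussler and Welzl (1987), proves the claim. Fix families $\mathcal H_r$ with this property.

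*Step 3: Bounding one maximum.* Let $\bar y\in\mathcal A$ and $\tau\in\mathcal T$, with $J=J_\tau(\bar y)$ nonempty. Consider the law of $\tau a_i$ when $i$ is drawn from $\mu(\cdot\mid I)$. We show that some ball of radius $(1+\delta)\rho_r$, whose center $x_0$ has norm at most $1/z_1$, has mass at least $c$.

If $\tau\le\rho_r$, which includes the case $r=1$, take $x_0=0$. Otherwise apply Lemma 4 with $\rho=\rho_r$. Each index has conditional mass at most $4m^{-\theta}/\delta$. Alternative (ii) would therefore give at least $c_1m^{\theta r}$ $\tau$-spread sets in $I$. By Step 2 this contradicts $\bar y\in\mathcal A$, so alternative (i) holds.

Let $I'\subset I$ consist of the indices whose vectors lie in this ball. Then $|I'|\le k$, where $k=m^{\theta_r+4\delta}$ if $r<R$ and $k=m$ if $r=R$. By Lemma 1(i), (5) and (6), with probability $1-o(1)$,
$$
\max_{i\in I'}\tau a_i^\top Z\le x_0^\top Z+(1+\delta)^2\rho_r\,\omega(n,k)\le(1+C\delta)\Lambda^+ .
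$$
The maximum over $J$ is attained in $I'$ with probability at least $c\delta/4$. It therefore obeys the same bound with probability at least $c\delta/8$. This maximum is a $(1/z_1)$-Lipschitz function of $Z$, and $\Lambda^+\to\infty$. After increasing $C$, (F3) gives
$$
\max_{i\in J_\tau(\bar y)}\tau a_i^\top Z\le(1+C\delta)\Lambda^+\quad\text{with probability }1-o(1), \tag{8}
$$
uniformly in the data and in $\bar y\in\mathcal A$.

*Step 4: All rows.* With probability $1-o(1)$, (8) holds for all $\tau\in\mathcal T$, and also $\max_ia_i^\top Z\le2\omega_1$. For each $i$, round $\lambda/s_i\in(0,1/z_1]$ down to a value $\tau\in\mathcal T\cup\{0\}$. The rounding error is below $\delta$, and $i\in J_\tau(\bar y)$. Using (6),
$$
(\lambda/s_i)\,a_i^\top Z\le(1+C\delta)\Lambda^++2\delta\omega_1\le(1+C\delta+2z_R\delta)\Lambda^+ .
$$
For small $\delta$ the right side is at most $\lambda$. All rows then hold with probability $1-o(1)\ge\beta$, so $\bar y\in\mathcal S(1)$. ■

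## 4. Lower Bounds and Extension to Larger Budgets

### 4.1 A hard family of constraints

We construct many unsafe points, each close to a large block of rows. Any valid inequality will exclude only points whose blocks share $r+1$ rows. The blocks come from grid points and integer hyperplanes, a device from incidence geometry (see Brass and Knauer, 2003), combined with the deletion method (Alon and Spencer, 2016).

**Lemma 5:** Let $r,h,H,K,D$ be positive integers with $h^{D-r}>m^{r+1}$, and put $d=K\binom{D+2}2$. There are linear forms $f_1,\dots,f_m$ on $\mathbb R^d$ and a family $\mathcal B$ of at most $(DhH^{D+1}+1)^K$ subsets of $[m]$ such that:

(i) for each $B\in\mathcal B$ there is $\xi_B\in\mathbb R^d$ with $f_i(\xi_B)=0$ for $i\in B$ and $f_i(\xi_B)\ge1$ otherwise;

(ii) given at most $N$ subsets of $[m]$ of size $r+1$, some $B\in\mathcal B$ contains none of them and satisfies
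$$
|B|\ge\frac{m}{DhH}-\frac{N}{H^{r+1}}\Big(r+1+\frac{\lceil m/K\rceil}{H}\Big). \tag{9}
$$

**Proof:** Choose $x_1,\dots,x_m\in[h]^D$ so that any $r+2$ or fewer are affinely independent. This can be done greedily. Each new point must avoid at most $m^{r+1}$ affine subspaces of dimension at most $r$, and each of these contains at most $h^r$ grid points.

Divide $[m]$ into $K$ groups of size at most $\lceil m/K\rceil$. A block takes from each group either no index or all indices with $b^\top x_i=b_0$. Here $(b,b_0)\in[H]^D\times[DhH]$ is chosen separately for each group. Let $\mathcal B$ be the family of all blocks.

Identify $\mathbb R^d$ with the $K$-tuples of polynomials of degree at most two in $D$ variables. Let $f_i$ evaluate at $x_i$ the polynomial belonging to the group of $i$. The polynomials $1$ and $(b^\top x-b_0)^2$ give (i).

For (ii), choose the pairs $(b,b_0)$ independently and uniformly, and call the resulting block $F$. Then $\mathbb E|F|=m/(DhH)$. Within one group, any $j\le r+2$ of the equations $b^\top x_i=b_0$ are linearly independent, so they determine $j$ coordinates of $(b,b_0)$ from the others. Hence
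$$
\mathbb P\{E\subset F\}\le H^{-|E|}\qquad(|E|\le r+2).
$$
Assign to each given set $E$ one group that meets it, and delete that group from $F$ whenever $E\subset F$. The remaining block contains none of the given sets. The expected loss due to one $E$ is at most $(r+1)H^{-r-1}+\lceil m/K\rceil H^{-r-2}$. Some outcome therefore satisfies (9). ■

The next argument is a many-point version of the hiding-set argument of Kaibel and Weltge (2015).

**Lemma 6:** In Lemma 5, suppose that $d<n$ and that the right side of (9) is at least $k_0>0$. Let unit vectors $a_1,\dots,a_m\in\mathbb R^{n-d}$ and numbers $\kappa,z>0$ satisfy
$$
\mathbb P\{a_i^\top Z\le\kappa,\ i\in B\}<\beta\quad\text{for all }B\in\mathcal B\text{ with }|B|\ge k_0, \tag{10}
$$
$$
\mathbb P\{a_i^\top Z\le z,\ i\in E\}>\beta\quad\text{for all }E\subset[m]\text{ with }|E|\le r. \tag{11}
$$
Then $\Lambda(n,m,N)\ge\kappa/z$, even if only data with $\Sigma=I$ are admitted.

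**Proof:** Write $y=(y',\xi)\in\mathbb R^{n-d}\times\mathbb R^d$ and take the rows
$$
a_i^\top y'-f_i(\xi)\le\kappa .
$$
Start with $\Sigma=\mathrm{diag}(I,0)$. Put $\lambda=\kappa/z$ and $p_B=(0,M\xi_B)$, where $M>0$. If $|B|\ge k_0$, then by (10) the probability at $p_B$ under nominal noise is below $\beta$.

Let $p_{\mathcal F}$ be the average of the points $p_B$ over a nonempty family $\mathcal F\subset\mathcal B$. Its slack is $\kappa$ in the rows of $\bigcap\mathcal F$, and at least $\kappa+M/|\mathcal B|$ in all other rows. By (11), for large $M$, the probability at $p_{\mathcal F}$ under noise inflated by $\lambda$ exceeds $\beta$ whenever $|\bigcap\mathcal F|\le r$.

These are finitely many strict inequalities, and every row has positive variance. They therefore persist for $\Sigma=\mathrm{diag}(I,\eta I)$ with small $\eta>0$. Rescaling $\xi$ then makes $\Sigma=I$.

Suppose that at most $N$ inequalities define a set satisfying (4). Take one of them that is violated by some $p_B$, and let $\mathcal F$ consist of all blocks whose points violate it. The average $p_{\mathcal F}$ violates it too, so $p_{\mathcal F}\notin\mathcal S(\lambda)$. Thus $\bigcap\mathcal F$ contains a set of size $r+1$. Record one such set for each of these inequalities.

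Every $p_B$ with $|B|\ge k_0$ lies outside $\mathcal S(1)$ and so violates some inequality. Every such block therefore contains a recorded set, which contradicts Lemma 5(ii). ■

**Lemma 7:** For $\delta\in(0,1)$ there is $n_0(\delta)$ such that the following holds. If the integers $n-d$ and $k$ are at least $n_0$, and $2^{\lfloor k_0/k\rfloor}>|\mathcal B|$, then some unit vectors satisfy (10) with $\kappa=(1-\delta)\omega(n-d,k)$.

**Proof:** Draw the $a_i$ independently and uniformly. Call a $k$-element set $E$ bad if, given these vectors, $\mathbb P\{a_i^\top Z\le\kappa,\ i\in E\}\ge1/2$. By Lemma 1(ii) and Markov's inequality, a given set is bad with probability at most $1/2$ once $n_0$ is large.

Fix $\lfloor k_0/k\rfloor$ disjoint $k$-element sets in each block of size at least $k_0$. They are all bad with probability at most $2^{-\lfloor k_0/k\rfloor}$. A union bound over $\mathcal B$ gives vectors for which every such block contains a set that is not bad. This implies (10). ■

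**Proposition 2:** Fix $\beta\in(1/2,1)$ and a real number $q>1$.

(i) As $\min\{n,m\}\to\infty$, $\Lambda(n,m,m^q)\ge(1-o(1))\Lambda^-$.

(ii) If moreover $\ln m=o(n)$, then (1) holds.

**Proof:** Let $r\in[r_0,R]$ and $0<\delta<\vartheta/6$. Put $\theta=\theta_r$ and $\sigma=\min\{\theta,\nu\}$. Apply Lemma 5 with $N=m^q$ and
$$
h=\lceil m^\delta\rceil,\quad H=\lceil m^{1-\theta+2\delta}\rceil,\quad K=\lceil m^{\sigma-\delta}\rceil,\quad D=r+1+\lceil(r+1)/\delta\rceil .
$$
Since $D$ is bounded and $K\le1+nm^{-\delta}$, we have $d=o(n)$.

By (2), $q-(r+1)(1-\theta)\le\sigma$, so $N/H^{r+1}\le m^{\sigma-4\delta}$. The first term of (9) is at least $m^{\theta-3\delta}/(4D)$. The subtracted term is at most $(r+1)m^{\theta-4\delta}+2m^{\theta-5\delta}$. For large $m$ we may thus take $k_0=m^{\theta-4\delta}$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\ln m=o(n)$.* Independent uniform unit vectors satisfy $\mathbb P\{|a_i^\top a_j|>\eta\}\le2e^{-(n-d)\eta^2/2}$. We can therefore fix vectors whose pairwise inner products are all at most some $\eta=o(1)$ in absolute value.

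Apply (F1) with $X_i'=\sqrt\eta\,Y+\sqrt{1-\eta}\,Y_i$. The maximum of $k$ independent standard normals is $(1+o(1))\sqrt{2\ln k}$ in probability, so (10) holds with $\kappa=(1-\delta)\sqrt{2\ln k_0}$. The covariance matrices of at most $r$ rows tend uniformly to the identity, so (11) holds with $z=(1+\delta)z_r$. Apply Lemma 6, maximize over $r$ and let $\delta\to0$. This gives the lower bound in (1), whose right side is asymptotic to $\Lambda^+\ge\Lambda^-$.

*Case 2: $n=O(\ln m)$.* Eventually $K=1$, so $|\mathcal B|=m^{O(1)}$. Lemma 7 applies with $k=\lceil m^{\theta-5\delta}\rceil$. By (5),
$$
\omega(n-d,k)\ge\sqrt{(1-d/n)(1-5\delta/\vartheta)}\;\omega_\theta .
$$
Boole's inequality gives (11) with $z=(1+\delta)\bar z_r$. Apply Lemma 6, maximize over $r$ and let $\delta\to0$. This completes (i).

For non-integer $q$, Proposition 1 supplies the upper bound in (1). For integer $q$, write the maximum in (1) as $\max_{r\ge1}\sqrt{\max\{\theta_r,0\}}/z_r$. This expression is continuous in $q$ and locally bounded away from zero, both uniformly in $\nu$. Since $\Lambda$ is nonincreasing in $N$, the upper bound follows by approaching $q$ from below. ■

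**Remark 1:** The strict inequalities in the proof of Lemma 6 survive the addition of $n+1$ sufficiently remote rows. At this cost, the set $\mathcal Y$ in the examples can be made bounded.

### 4.2 Larger budgets

We now let $q$ and $\beta$ vary, giving up the leading constant.

**Proposition 3:** There are absolute constants $c,C>0$ with the following property. For $\beta\in[0.9,1)$, $m\ge2$ and $q\ge1$, put
$$
\Psi=1+\sqrt{\frac{\min\{n,\ln m\}}{\ln(q/(1-\beta))}} .
$$
Then $\Lambda(n,m,m^q)\le C\Psi$. If $q\le\sqrt n/42$, then also $\Lambda(n,m,m^q)\ge c\Psi$.

**Proof:** Write $\ell=\min\{n,\ln m\}$ and $\epsilon=1-\beta$. Here $z_1\ge1$, and $z_1^2$ has the order of $\ln(1/\epsilon)$. We use the standard bound $\mathbb E\max(e_i^\top Z)_+\le C\sqrt\ell$ for $m$ vectors in the unit ball.

*Upper bound.* Impose $s_i\ge\lambda z_1$ for all $i$. If $q\ge5$, put $r=\lfloor(q-1)/2\rfloor$. In that case also impose the inequality of Lemma 2 whenever its hypothesis holds with $|E|\le r$ and all $\tau_i\in\{j/(mz_1):j\in[m]\}$. The total is then at most $m+m^{2r}\le m^q$. All these inequalities hold on $\mathcal S(\lambda)$.

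Let $\bar y$ satisfy them, and put $X=\max_i(\lambda/s_i)a_i^\top Z$. Then $\mathbb EX\le C\sqrt\ell/z_1$.

For $q\ge5$ there is a second bound. Round $\lambda/s_i$ down to a multiple $\tau_i$ of $1/(mz_1)$, and put $t_i=\tau_ia_i$. Then $\mathbb EX\le1+\mathbb E\max t_i^\top Z$. Over any $r$ or fewer indices, $\max t_i^\top Z\le1$ with probability at least $\beta$, since otherwise $\bar y$ would have been excluded. By (F3), each such maximum has expectation at most $C$.

By (F4), a maximal $\alpha$-separated subset of $\{t_i\}$ has fewer than $r$ points when $\alpha=C'/\sqrt{\ln r}$ and $C'$ is large. Every $t_i$ lies within $\alpha$ of this subset, so
$$
\mathbb EX\le C+C\sqrt{\ell/\ln r}.
$$
Together these bounds give $\mathbb EX\le C\Psi$ for every $q\ge1$. By (F3), with probability at least $\beta$ we have $X\le\mathbb EX+\sqrt{2\ln(1/\epsilon)}/z_1\le C''\Psi$. Taking $\lambda=C''\Psi$ yields $\bar y\in\mathcal S(1)$.

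*Lower bound.* Since $\Lambda\ge1$, we may assume $\ell\ge C_0\ln(q/\epsilon)$ for a large absolute constant $C_0$. Then $n$ and $m$ are large, and $q\le m^{1/C_0}$. Apply Lemma 5 with $N=m^q$ and
$$
K=1,\quad r=\lceil4q\rceil+2,\quad h=H=\lceil m^{1/4}\rceil,\quad D=5(r+1)\le40q .
$$
We have $d\le(42q)^2/2\le n/2$. The right side of (9) is at least $\sqrt m/(4D)-2\ge k_0:=m^{1/4}$.

Since $\ln|\mathcal B|=O(q\ln m)$, Lemma 7 applies with $\delta=1/2$ and $k=\lceil m^{1/8}\rceil$, and gives $\kappa\ge c\sqrt\ell$. Boole's inequality gives (11) with $z=\bar z_{r+1}\le C\sqrt{\ln(q/\epsilon)}$. Lemma 6 completes the proof. ■

## 5. Application to the CSRG

### 5.1 Maximal output admissible set

For system (3), define
$$
\mathcal O_\infty(\lambda)=\{(x_p,x_u,v):\ \bar y(t)\in\mathcal S_t(\lambda)\text{ for all }t\ge0\},
$$
where $\mathcal S_t$ is formed with $\Sigma=\Sigma_y(t)$. The set $\mathcal O_\infty(1)$ is the joint admissible set of Li et al. (2020). The set $\mathcal O_\infty(\lambda)$ is the same object for disturbance covariance $\lambda^2W$.

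**Proposition 4:** (i) Suppose that $(\bar C,\bar A)$ is observable, $\mathcal Y$ is bounded, and every row has positive steady-state variance. Let $\Omega$ be a polytope of references at which the steady-state probability of $y\in\mathcal Y$ exceeds $\beta$. Then there is $t^*$ with the following property. Whenever $\lambda>\Lambda(n,m,N)$, the condition $v\in\Omega$ and at most $(t^*+1)N$ linear inequalities define a set $\hat{\mathcal O}$ with
$$
\mathcal O_\infty(\lambda)\cap\{v\in\Omega\}\subset\hat{\mathcal O}\subset\mathcal O_\infty(1).
$$

(ii) If $N\ge1$ and $1\le\lambda<\Lambda(n,m,N)$, there is an observable system (3), with nilpotent $\bar A$, $n$ outputs and $m$ rows, for which every polyhedron between $\mathcal O_\infty(\lambda)$ and $\mathcal O_\infty(1)$ needs more than $N$ inequalities.

**Proof:** For (i) we follow the finite-determination argument of Li et al. (2020). By observability, the conditions $v\in\Omega$ and $\bar y(t)\in\mathcal Y$ for $t<\dim\bar x$ define a bounded set. On this set the output mean and covariance converge uniformly to their steady-state values. The probability is continuous at those values, so it exceeds $\beta$ after some time $t^*\ge\dim\bar x$. Impose an approximation (4) at each $t\le t^*$. Since $\mathcal S_t(1)\subset\mathcal Y$, both inclusions follow.

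For (ii), take data for which (4) cannot be met with $N$ inequalities. Then $\mathcal S(\lambda)$ is nonempty, since otherwise the empty polyhedron would do. Put $W=\Sigma$ and
$$
x_p(t+1)=u(t),\quad y(t)=x_p(t)+w(t),\quad u(t)=x_u(t),\quad x_u(t+1)=v(t).
$$
The predicted means are $x_p,x_u,v,v,\dots$, and $\Sigma_y(t)=\Sigma$. Thus $\mathcal O_\infty(\lambda)=\mathcal S(\lambda)^3$. Fixing $x_u$ and $v$ in $\mathcal S(\lambda)$ turns any intermediate polyhedron into one satisfying (4), with no more inequalities. ■

**Remark 2:** These statements concern the admissible set, which is defined through predictions. Closed-loop satisfaction under repeated re-initialization is a separate question; see Köhler and Zeilinger (2022, Section IV).

### 5.2 Comparisons

Both approximations in Li et al. (2020) have the form $\{s_i\ge\kappa\text{ for all }i\}$. Their worst-case factor is $\kappa/z_1$, attained when all rows coincide. For risk allocation $\kappa\sim\sqrt{2\ln m}$, and for the confidence ellipsoid $\kappa\sim\sqrt n$.

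First let $m=2n$ and $\beta=0.98$, the proportion and confidence level of their lateral flight example. Evaluating (1) gives the following ratios of the optimal factor to that of risk allocation. They are limits as $n\to\infty$, and are not estimates for that six-output example.

| Number of inequalities | $m^2$ | $m^3$ | $m^{10}$ |
|---|---|---|---|
| Limiting ratio | 0.69 | 0.64 | 0.56 |

Even $m^{10}$ inequalities do not halve the worst-case factor. By Proposition 3, achieving any fixed factor $\lambda$ requires more than $\exp(m^{c(\lambda)})$ inequalities for large $m$, where $c(\lambda)>0$.

Next let $\ln m/n\to\infty$, so that $\omega_{\theta_r}\sim\sqrt n$. For non-integer $q>1$, Propositions 1 and 2 give
$$
(1-o(1))\frac{\sqrt n}{\bar z_{\lfloor q\rfloor}}\le\Lambda(n,m,m^q)\le(1+o(1))\frac{\sqrt n}{z_{\lfloor q\rfloor}} .
$$
Since $\bar z_1=z_1<z_2$, the confidence ellipsoid is asymptotically optimal for $q<2$ and is strictly improved for $q>2$.

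Finally, the bounds $\Lambda^\pm$ are close at high confidence in every regime. We have $1-\beta^{1/r}\le\ln(1/\beta)/r$, and the normal hazard rate at $z$ is at least $z$. Hence
$$
\frac{\Lambda^+}{\Lambda^-}\le\sup_r\frac{\bar z_r}{z_r}\le1+\frac1{z_2^2}\ln\frac{\ln(1/\beta)}{1-\beta},
$$
which is below $1.002$ at $\beta=0.98$.

## 6. Concluding Remarks

We determined the asymptotically least conservativeness of polynomial-size polyhedral approximations to a joint Gaussian chance constraint, for fixed confidence and a subexponential number of rows. Sampling small sets of rows attains the optimum, and the lower bound applies to all linear inequalities in the original variables.

When the number of rows is exponential or larger, a small gap in the leading constant remains. The order bound of Proposition 3 is shown to be tight only for $q\le\sqrt n/42$. The lower bounds do not cover formulations with auxiliary variables or nonlinear constraints.
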